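# Strong D-Induced Duality for Second Order Cone Orderings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brinkhuis and Zhang used the D-induced duality to attach a dual to a conic program whose objective vector is ordered by a cone D. We ask for which constraint cones $K\subseteq\Re^n$ this dual certifies every lower bound of every strictly feasible program. Let D be the second order cone of dimension $k\ge3$. If unbounded feasible sets are allowed, this happens exactly when $K$ is linearly isomorphic to a second order cone. For bounded feasible sets there are further solutions. A power cone of dimension $n\ge4$ with exponent different from $1/2$ has no duality gap if and only if $n=4$ or $k=3$. For $n\ge4$, these are also exactly the dimensions in which some cone with $C^\infty$ boundary, not isomorphic to a second order cone, has no gap. The proofs count the points at which an ellipsoid can touch a convex body.

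**Keywords:** Multi-objective conic optimization, strong duality, positive extensions, power cone, second order cone.

**AMS subject classification:** 46A22, 52A20, 90C25, 90C29.

## 1 Introduction

Under Slater's condition, every lower bound for an ordinary conic program is certified by a dual solution. Brinkhuis and Zhang [5, Section 5.2] considered programs over a cone $K$ whose objective is a vector, ordered by a second cone D. They built a dual from the D-induced dual cone of $K$ and proved weak duality. They also showed that complementary optimal solutions may not exist, by an example in which the primal values have no least element. Lower bounds still make sense in that situation. It is therefore natural to ask for which pairs $(K,\mathsf D)$ the dual certifies all of them.

This is a question about extending positive linear mappings from a subspace, and there are two classical ways to obtain an extension. The first requires D to induce a lattice order; see Zowe [13] for the resulting duality theorem. If $K$ is allowed to vary, the lattice condition is also necessary, by Bonnice and Silverman [4] and To [12]. The second way is to project positively onto the subspace. This works for a second order cone $K$, and for normed spaces of dimension at least three the analogous property characterizes Euclidean space (Kakutani [8]). Neither converse applies when both cones are fixed. The nearest result on fixed pairs that we know is that of Aubrun, Lami, Palazuelos and Plávala [2], who showed that the minimal and maximal tensor products of two cones agree only if one of them is a lattice cone. Exceptional low-dimensional behaviour of operators into Hilbert space appears in Arias, Figiel, Johnson and Schechtman [1].

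We take $\mathsf D=\mathrm{SOC}(k)$ with $k\ge3$. For $k=3$ this is the semidefinite ordering of symmetric $2\times2$ matrices. All programs are assumed strictly feasible, and we prove the following.

- All programs over $K$ are free of gap if and only if $K$ is isomorphic to a second order cone (Theorem 4.1). No regularity of $K$ is assumed.
- Let $K$ be a power cone of dimension $n\ge4$ and exponent $\alpha\ne1/2$. All programs over $K$ with bounded feasible set are free of gap if and only if $n=4$ or $k=3$ (Corollary 6.4).
- For $n\ge5$ and $k\ge4$, the second order cone is, up to isomorphism, the only smooth cone over which all programs with bounded feasible set are free of gap. This holds for every smooth ordering cone, and neither dimension bound can be lowered (Corollary 6.3).

Thus there are pairs for which strong duality holds although neither classical argument applies. The reason is that an ellipse inside a base of the power cone touches the boundary in at most three points, unless it lies in the boundary. One dimension higher, a five-point configuration arises near every smooth, positively curved piece of boundary that is not part of a quadric.

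Section 2 translates the question into an extension problem, and Section 3 describes the obstructions to extension. Section 4 treats arbitrary feasible sets. Sections 5 and 6 contain the positive and the negative results for bounded feasible sets, and Section 7 states what remains open.

**Notations:** The cones $K\subseteq\Re^n$ and $\mathsf D\subseteq\Re^k$ are closed, convex, pointed and solid. We write $K^*$ for the ordinary dual cone and $\cong$ for linear isomorphism. With $J=\mathrm{diag}(1,-1,\dots,-1)$, we put $\mathrm{SOC}(k)=\{x\in\Re^k\mid x_1\ge0,\ x^TJx\ge0\}$; $e_1$ is the first unit vector. A cone is *smooth* if the boundary of a compact base is a $C^\infty$ hypersurface. A boundary point of a base is *curved* if the boundary is $C^\infty$ near it and has a definite second fundamental form there. These notions are projectively invariant. A smooth cone of dimension at least three has curved points, for example a point of the base farthest from a given point.

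## 2 Gap-free pairs of cones

For the bilinear mapping $\langle x,S\rangle=Sx$, the D-induced dual of $K$ is
$$K^*_{\mathsf D}=\{S\in\Re^{k\times n}\mid SK\subseteq\mathsf D\}.$$
The primal and dual programs of [5] are
$$\min\nolimits_{\mathsf D}\{Cx\mid Ax=b,\ x\in K\},\qquad \max\nolimits_{\mathsf D}\{Yb\mid C-YA\in K^*_{\mathsf D}\}.$$
The primal is *strictly feasible* if $A\bar x=b$ for some $\bar x\in\operatorname{int}K$. A *lower bound* is a vector $z$ with $Cx-z\in\mathsf D$ for all feasible $x$. By weak duality, every dual value is a lower bound.

**Definition 2.1** *A program has no gap if for every lower bound $z$ there is a dual feasible $Y$ with $Yb-z\in\mathsf D$. The pair $(K,\mathsf D)$ is gap-free if every strictly feasible program with bounded feasible set has no gap. It is totally gap-free if every strictly feasible program has no gap.*

If a program has no gap and has a least value $Cx^*$, then taking $z=Cx^*$ produces a complementary dual solution.

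Call a subspace $L$ *admissible* if it meets $\operatorname{int}K$. A linear mapping $T:L\to\Re^k$ is *positive* if $T(K\cap L)\subseteq\mathsf D$. It is *extendable* if it is the restriction of an element of $K^*_{\mathsf D}$.

**Proposition 2.2** *The pair $(K,\mathsf D)$ is gap-free if and only if every positive mapping on every admissible subspace is extendable. It is totally gap-free if and only if $(K\times\Re_+,\mathsf D)$ is gap-free.*

**Proof.** Assume the extension property, and consider a strictly feasible program with bounded feasible set and lower bound $z$. Then $b\neq0$. On $L=\{x\mid Ax\in\Re b\}$ define $t(x)$ by $Ax=t(x)b$. For $0\ne x\in K\cap L$ we have $t(x)>0$, since otherwise $x-t(x)\bar x$ would be a nonzero recession direction. Hence $Tx=Cx-t(x)z$ is positive. If $S\in K^*_{\mathsf D}$ extends $T$, then $C-S$ vanishes on $\ker A$, so $C-S=YA$ for some $Y$. Evaluation at $\bar x$ gives $Yb=z$.

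Conversely, let $T$ be positive on $L$. Choose $y\in\operatorname{int}K^*$ and a linear extension $C$ of $T$. Put $Ax=(x\bmod L,\ y^Tx)$ and $b=(0,1)$. This program is strictly feasible, its feasible set is bounded, and $0$ is a lower bound. If $Y$ certifies this bound, then $C-YA+(Yb)y^T$ belongs to $K^*_{\mathsf D}$ and extends $T$.

For the second assertion, every subspace of $\Re^n\times\Re$ can be written as $\{(x,t)\mid Ax=tb\}$, and every linear mapping on it as $(x,t)\mapsto Cx-tz$. The subspace is admissible exactly when the program is strictly feasible. In that case the mapping is positive exactly when $z$ is a lower bound, the case $t=0$ following by a limit. Its linear extensions are the mappings $(C-YA)x+t(Yb-z)$. Such an extension is positive on $K\times\Re_+$ exactly when $Y$ certifies $z$. **Q.E.D.**

We collect some elementary facts. The rescaling in (iv) goes back to Benzécri [3].

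**Proposition 2.3** *Let $L$ be admissible.*

**(i)** *The extendable mappings on $L$ form a closed convex cone.*

**(ii)** *If $\dim L\le2$ or $K\cong\mathrm{SOC}(n)$, there is a projection $\Pi$ onto $L$ with $\Pi K\subseteq K$. Hence all positive mappings on $L$ are extendable.*

**(iii)** *If $(K,\mathsf D)$ is gap-free, so is $(K\cap L,\mathsf D)$.*

**(iv)** *If $(K,\mathsf D)$ is gap-free, $k\ge3$ and $\mathsf D$ has a curved point, then $(K,\mathrm{SOC}(j))$ is gap-free for all $j\le k$.*

**(v)** *If $n=4$ and $(K,\mathrm{SOC}(3))$ is gap-free, then $(K,\mathrm{SOC}(k))$ is gap-free for all $k$.*

**Proof.** Fix $\bar x\in L\cap\operatorname{int}K$.

(i) For $S\in K^*_{\mathsf D}$ and $x$ in a fixed small ball we have $S\bar x\pm Sx\in\mathsf D$. As D is pointed, $\|S\|$ is bounded by a constant times $\|S\bar x\|$. Closedness follows by compactness.

(ii) For $\dim L=1$ use $\bar xy^T/y^T\bar x$ with $0\ne y\in K^*$. For $\dim L=2$, let $x_1,x_2$ generate $K\cap L$, and choose nonzero $y_i\in K^*$ with $y_i^Tx_i=0$. Since $y_i^T\bar x>0$, we may take $\Pi=x_1y_2^T/y_2^Tx_1+x_2y_1^T/y_1^Tx_2$. For $K=\mathrm{SOC}(n)$, move $\bar x$ to $e_1$ by an automorphism and project orthogonally. In each case $T\Pi$ extends $T$.

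(iii) Extend to $\Re^n$ and then restrict to $L$.

(iv) Choose coordinates $(\tau,s,y)$ such that $\tau=1$ cuts out a base of D which, near the curved point, is given by $s\ge\|y\|^2+o(\|y\|^2)$. Let $\mathsf D_\epsilon$ be the image of D under $(\tau,s,y)\mapsto(\tau,s/\epsilon^2,y/\epsilon)$. Every limit of these cones as $\epsilon\downarrow0$ is closed and convex, lies in $\tau\ge0$, and has the slice $s\ge\|y\|^2$ at $\tau=1$. They therefore converge to a cone $\mathsf D_0\cong\mathrm{SOC}(k)$.

If $T$ maps $(K\cap L)\setminus\{0\}$ into $\operatorname{int}\mathsf D_0$, it has an extension $S_\epsilon\in K^*_{\mathsf D_\epsilon}$ for small $\epsilon$. These extensions stay bounded. Otherwise a normalized limit would be a nonzero element of $K^*_{\mathsf D_0}$ vanishing at $\bar x$. A limit of the $S_\epsilon$ extends $T$. By (i), all mappings positive for $\mathsf D_0$ are then extendable. For $j<k$, compose with the coordinate projection of $\mathrm{SOC}(k)$ onto $\mathrm{SOC}(j)$.

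(v) If $L\ne\Re^4$ and $T\neq0$ is positive, then $T(L)\cap\mathrm{SOC}(k)$ spans $T(L)$ and is isomorphic to $\mathrm{SOC}(j)$ for some $j\le3$. Apply (iv). **Q.E.D.**

In particular, $(K,\mathsf D)$ is gap-free for every D if $n\le3$ or $K\cong\mathrm{SOC}(n)$.

## 3 The contact set

In this section $\mathsf D=\mathrm{SOC}(k)$ with $k\ge3$. Its extreme rays are represented by the sphere $\Omega=\{\phi\in\partial\mathsf D\mid e_1^T\phi=1\}$. For $S\in K^*_{\mathsf D}$ and $\phi\in\Omega$ put
$$K_\phi=\{x\in K\mid\phi^TSx=0\}.$$
The nonzero elements of these faces are the *contact vectors* of $S$. They are the nonzero $x\in K$ with $Sx\in\partial\mathsf D$. The *contact set* is
$$\Phi(S)=\{\phi\in\Omega\mid K_\phi\ne\{0\}\}=\{\phi\in\Omega\mid S^T\phi\in\partial K^*\}.$$
It records where the ellipsoid $S^T\Omega\subseteq K^*$ touches the boundary.

**Proposition 3.1** *Let $L$ be admissible. There is a positive mapping on $L$ that is not extendable if and only if there are $S\in K^*_{\mathsf D}$, points $\phi_1,\dots,\phi_r\in\Omega$ with $r\ge1$, and nonzero $x_i\in K_{\phi_i}$, such that*

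**(a)** *$L$ contains no contact vector of $S$;*

**(b)** *the range of $Z=\sum_ix_i\phi_i^T$ lies in $L$.*

**Proof.** Fix $y\in\operatorname{int}K^*$ and put $S_0=e_1y^T$, an interior point of $K^*_{\mathsf D}$.

Assume (a) and (b). By (a) and compactness, $T=(S-\tau S_0)|_L$ is positive for some $\tau>0$. By (b), any extension $S'\in K^*_{\mathsf D}$ would satisfy
$$0\le\sum_i\phi_i^TS'x_i=\operatorname{tr}(TZ)=-\tau\sum_iy^Tx_i<0.$$

Conversely, let $T$ be positive and not extendable. The mapping $T+\tau S_0|_L$ is extendable for large $\tau$. By Proposition 2.3(i) there is a least such $\tau$, and it is positive. Let $S\in K^*_{\mathsf D}$ be a corresponding extension. It maps $(K\cap L)\setminus\{0\}$ into $\operatorname{int}\mathsf D$, which is (a).

The restriction $S|_L$ lies on the boundary of the cone of extendable mappings. A supporting functional there is given by a nonzero matrix $Z$ with range in $L$, such that $\operatorname{tr}(S'Z)\ge0$ for all $S'\in K^*_{\mathsf D}$ and $\operatorname{tr}(SZ)=0$. The convex cone generated by the matrices $x\phi^T$, with $x\in K$ and $\phi\in\Omega$, has a compact base and is therefore closed. By the ordinary bi-polar theorem, $Z=\sum_ix_i\phi_i^T$ with $0\ne x_i\in K$. The nonnegative numbers $\phi_i^TSx_i$ sum to zero, so $x_i\in K_{\phi_i}$. **Q.E.D.**

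We call such data an *obstruction* on $L$.

**Lemma 3.2** *Every obstruction has the following properties.*

**(i)** *$\operatorname{rank}S\ge2$.*

**(ii)** *$\Phi(S)$ has at least four points.*

**(iii)** *There is no matrix $N$ such that each $x_i$ is a positive multiple of $N\phi_i$.*

**(iv)** *If $L$ is a hyperplane, then $\Phi(S)$ is a disjoint union of two closed sets, each with at least two points.*

**Proof.** (i) By (a), the range of $S$ meets $\operatorname{int}\mathsf D$. If the rank were one, $\phi_i^TSx_i=0$ would force $Sx_i=0$. Then $Ze_1=\sum_ix_i$ would be a contact vector in $L$.

(ii) Merge terms with equal $\phi_i$. Any three distinct points of $\Omega$ are linearly independent. If at most three terms remained, every $x_i$ would lie in the range of $Z$, contrary to (a).

(iii) Otherwise $Z=NG$ with $G=\sum_ic_i\phi_i\phi_i^T$ and $c_i>0$. The range of $G$ contains each $\phi_i$, so the range of $Z$ again contains each $x_i$.

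(iv) Let $L=\{x\mid l^Tx=0\}$. For $\phi\in\Phi(S)$, condition (a) shows that $l^Tx$ has constant sign on the convex set $K_\phi\setminus\{0\}$. This divides $\Phi(S)$ into two sets, both closed because $K$ has a compact base. By (b), $\sum_i(l^Tx_i)\phi_i=0$, so both sets are nonempty. Neither is a single point, because a point of $\Omega$ is not a positive combination of other points of $\Omega$. **Q.E.D.**

## 4 Programs with arbitrary feasible sets

The sufficiency part of the next theorem is a vector-valued relative of the result of Sturm and Zhang [11] on one convex quadratic and one linear constraint.

**Theorem 4.1** *Let $k\ge3$. The pair $(K,\mathrm{SOC}(k))$ is totally gap-free if and only if $K\cong\mathrm{SOC}(n)$.*

**Proof.** Let $K=\mathrm{SOC}(n)$, and let $L$ be admissible for $K\times\Re_+$. Let $M$ be the projection of $L$ to $\Re^n$. The cone $K\cap M$ is isomorphic to a second order cone, and there is a positive projection onto $M\times\Re$. We may therefore assume that $M=\Re^n$, and then that $L$ is a hyperplane.

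A positive mapping on $K\times\Re_+$ has the form $(x,t)\mapsto Sx+td$, with $S\in K^*_{\mathsf D}$ and $d\in\mathsf D$. Its contact set is
$$\Phi(S)\cup\{\phi\in\Omega\mid\phi^Td=0\}.\tag{1}$$
By the S-lemma, $SJS^T-\lambda J\succeq0$ for some $\lambda\ge0$, and $\Phi(S)$ is the intersection of $\Omega$ with the kernel of this matrix. So $\Phi(S)$ is connected or has at most two points. The second set in (1) is empty, a point, or all of $\Omega$. The union cannot be divided as in Lemma 3.2(iv), and there is no obstruction.

For necessity, the case $n\le2$ is trivial. A convex body whose plane sections through an interior point are all ellipses is an ellipsoid [6, §16]. By Propositions 2.2 and 2.3 it is thus enough to take $n=k=3$ and $K\not\cong\mathrm{SOC}(3)$, and to find an obstruction for $K\times\Re_+$.

We first find a circumscribed ellipse whose intersection with a base of $K$ has at least three components. For $y\in\operatorname{int}K^*$, let $E_y$ be the cone over the ellipse of least area containing $\{x\in K\mid y^Tx=1\}$. This ellipse is unique, depends continuously on $y$, and has at least three contact points. Suppose that its contact points always form at most two components. Then each $E_y$ shares a boundary arc with $K$. Arcs of distinct ellipses have disjoint interiors, so there are only countably many cones $E_y$. By continuity, $E_y=E$ is constant. Every $y\in\operatorname{int}K^*$ is nonnegative on $E$, so $E=K$, a contradiction.

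After a linear transformation, therefore, $K\subseteq\mathrm{SOC}(3)$ and there are points
$$p_1,\ d,\ p_3,\ q_1,\ p_2,\ q_2$$
in this cyclic order on $\Omega$, with $p_1,p_2,p_3\in K$ and $d,q_1,q_2\notin K$. Let $l_0$ be a linear functional that vanishes at $q_1,q_2$ and is positive at $d$. Put $l(x,t)=l_0(x)-t$. This functional takes both signs on $K\times\Re_+$, so its kernel $L$ is admissible.

The contact vectors of $(x,t)\mapsto x+td$ are the positive multiples of $(0,1)$ and of $(p,0)$ with $p\in K\cap\Omega$. None lies in $L$. The chords $p_1p_3$ and $p_2d$ cross, so
$$c_1p_1-c_2p_2+c_3p_3-c_4d=0$$
with all $c_i>0$. Take $\phi_i=Jp_i$ for $i\le3$, and $\phi_4=Jd$. Take for $x_1,\dots,x_4$ the positive multiples of $(p_1,0),(p_2,0),(p_3,0),(0,1)$ at which $l$ equals $c_1,-c_2,c_3,-c_4$. Then $\sum_il(x_i)\phi_i=0$, which is condition (b). **Q.E.D.**

For example, $(\Re^4_+,\mathrm{SOC}(3))$ is not gap-free, since $\Re^4_+=\Re^3_+\times\Re_+$.

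## 5 Programs with bounded feasible sets

For $k=3$ we parametrize the rays through $\Omega$ by
$$\phi(t)=(t_1^2+t_2^2,\ t_1^2-t_2^2,\ 2t_1t_2),\qquad t\in\Re^2\setminus\{0\}.$$
Binary quadratic forms in $t$ are then the same as linear functions of $\phi(t)$. Zeros of binary forms are counted on the projective line. For an obstruction,
$$S^T\phi(t)\ne0\quad\text{for all }t\ne0.\tag{2}$$
Indeed, otherwise the nonnegative forms $x^TS^T\phi(t)$, $x\in K$, would have a common real zero. They would all be multiples of one square, and $S$ would have rank at most one.

### 5.1 Power cones

For $0<\alpha<1$ and $n\ge3$, the power cone is
$$P^n_\alpha=\{(u,v,x)\in\Re_+\times\Re_+\times\Re^{n-2}\mid\|x\|\le u^\alpha v^{1-\alpha}\}.$$
By the weighted arithmetic-geometric mean inequality, its dual is the same cone up to a scaling of $u$ and $v$.

**Theorem 5.1** *The pair $(P^n_\alpha,\mathrm{SOC}(3))$ is gap-free for all $n\ge3$ and $0<\alpha<1$.*

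**Proof.** Since $P^n_{1/2}\cong\mathrm{SOC}(n)$, let $\alpha\ne1/2$. Choose coordinates with $K^*=P^n_\alpha$, and suppose that there is an obstruction. Write
$$S^T\phi(t)=(u(t),v(t),x(t)),\qquad R(t)=\|x(t)\|^2.$$
Here $u,v$ are nonnegative quadratic forms and $R$ is a nonnegative quartic form. We have $R\le u^{2\alpha}v^{2-2\alpha}$, with equality exactly on $\Phi(S)$. If $u$ or $v$ vanished identically, $S$ would have rank at most one. So neither does, and $R$ is not identically zero either, since otherwise $\Phi(S)$ would have at most two points.

On the real projective line, away from the zeros of $Ruv$, define
$$\psi=\log R-2\alpha\log u-(2-2\alpha)\log v\le0.$$
Let $e\le2$ be the number of real zeros of $uv$, and $s$ the number of other real zeros of $R$. The form $Ruv$ has degree eight. It vanishes to order at least four at each of the $e$ points, and to order at least two at each of the $s$ points. So the rational differential $d\psi$ has at most $8-3e-s$ poles on the complex projective line, all simple.

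Suppose that $d\psi\ne0$. It then has at most $6-3e-s$ zeros. Let $m$ be the number of contact points with $uv\ne0$; by Lemma 3.2(ii), $m\ge2$. These points are maxima of $\psi$, all with value zero, and they cut the real projective line into $m$ open arcs. By Rolle's theorem, each arc containing none of the $e+s$ exceptional points contains a further critical point. Hence
$$2m-e-s\le6-3e-s.$$
This says that $|\Phi(S)|=m+e\le3$, contrary to Lemma 3.2(ii).

Thus $\psi$ is constant. Some contact point has $uv\ne0$, so $R=u^{2\alpha}v^{2-2\alpha}$. Suppose that $u$ and $v$ are not proportional. Being nonnegative quadratic forms, they then have no common complex zero. At a zero of $u$ the vanishing of the residue of $d\psi$ gives $\operatorname{ord}R=2\alpha\operatorname{ord}u$. Either the zero is nonreal and $\operatorname{ord}u=1$, or it is real, $\operatorname{ord}u=2$ and $\operatorname{ord}R$ is even. In both cases $2\alpha$ is an integer, which was excluded.

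Consequently $u=u_0\rho$, $v=v_0\rho$ and $\|x\|=\rho$, where $u_0,v_0$ are positive constants and $\rho$ is a quadratic form. By (2), $\rho$ is positive definite. The face $K_{\phi(t)}$ is the ray spanned by the gradient of $u^\alpha v^{1-\alpha}-\|x\|$ at $S^T\phi(t)$, hence by
$$\left(\frac{\alpha}{u_0}\rho(t),\ \frac{1-\alpha}{v_0}\rho(t),\ -x(t)\right).$$
This vector is a linear function of $\phi(t)$, contrary to Lemma 3.2(iii). **Q.E.D.**

### 5.2 Duals of cubic cones

For cubics, the count of contact points is immediate.

**Theorem 5.2** *Let $K\subseteq\Re^4$, and suppose that some cubic form $p$ is positive on $\operatorname{int}K^*$ and zero on $\partial K^*$. Then $(K,\mathrm{SOC}(k))$ is gap-free for all $k$.*

**Proof.** By Proposition 2.3(ii) and (v), it suffices to consider $k=3$ and a hyperplane $L$. The contact set is the real zero set of the nonnegative binary sextic $p(S^T\phi(t))$. It has at most three points or is the whole circle. Lemma 3.2(iv) excludes an obstruction. **Q.E.D.**

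**Example.** Let $A_1,\dots,A_4$ be linearly independent Hermitian $3\times3$ matrices with $A_1=I$. The theorem applies, with $p(y)=\det\sum_jy_jA_j$, to
$$K=\{(\operatorname{tr}A_1X,\dots,\operatorname{tr}A_4X)\mid X\succeq0\},$$
the cone over the convex joint numerical range of $A_2,A_3,A_4$.

Cubics of revolution give smooth examples in every dimension.

**Theorem 5.3** *For each $n\ge4$ there is a smooth cone $K\subseteq\Re^n$, not isomorphic to $\mathrm{SOC}(n)$, such that $(K,\mathrm{SOC}(3))$ is gap-free.*

**Proof.** For small $\epsilon>0$ the set
$$\{(z,x)\in[-1,1]\times\Re^{n-2}\mid\|x\|^2\le(1-z^2)(1+\epsilon z)\}$$
is a smooth perturbation of the unit ball. It is convex, all its boundary points are curved, and it is not an ellipsoid. Let $K^*$ be the cone over it. Polarity preserves smoothness together with positive curvature, so $K$ is smooth and $K\not\cong\mathrm{SOC}(n)$. The boundary of $K^*$ lies in the zero set of
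$$p(w,z,x)=(w^2-z^2)(w+\epsilon z)-w\|x\|^2,$$
and $\nabla p$ is a nonzero inner normal at its nonzero points.

Given an obstruction, write $S^T\phi(t)=(w(t),z(t),x(t))$. The nonnegative sextic $p(S^T\phi(t))$ has at least four real zeros, so it vanishes identically. By (2), $w(t)$ is positive definite. At its two complex zeros the identity gives $\epsilon z^3=0$. Hence $z$ is a constant multiple of $w$, and then $\|x\|^2$ is a constant multiple of $w^2$. It follows that
$$\nabla p(S^T\phi(t))=w(t)\,\bigl(c_1w(t),\ c_2w(t),\ -2x(t)\bigr)$$
with constants $c_1,c_2$. This vector spans $K_{\phi(t)}$, contrary to Lemma 3.2(iii). **Q.E.D.**

## 6 Rigidity in higher dimensions

On a circle, a nonnegative cubic polynomial that is not identically zero has at most three zeros, and these are affinely independent. On the two-dimensional sphere the situation is different. The next lemma uses a harmonic polynomial of degree two with four zeros, the maximal number; see Khavinson and Świątek [9] for such counts in general.

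**Lemma 6.1** *Let $c$ be a cubic form on $\Re^3$ that is not divisible by $\|y\|^2$. There is a polynomial $Q$ of degree at most two such that $c-Q$ is nonnegative on the unit sphere and has exactly five zeros $y_1,\dots,y_5$ there, and the vectors $(1,y_i,c(y_i))\in\Re^5$ are linearly independent.*

**Proof.** By the Maxwell–Sylvester theorem [7, Chapter VII, §5], $c$ is a product of three real linear forms plus a multiple of $\|y\|^2$. The assertion is unaffected by adding such a multiple, by positive scaling, by rotations, and by replacing $c(y)$ with $c(-y)=-c(y)$. We may thus assume that
$$c(y)=(p_1^Ty)(p_2^Ty)(p_3^Ty),$$
where the $p_j$ are unit vectors whose signs we may choose freely.

*The polynomial.* Use the stereographic coordinate $\eta\in\mathbb C\cup\{\infty\}$:
$$y=(2\operatorname{Re}\eta,\ 2\operatorname{Im}\eta,\ |\eta|^2-1)/w,\qquad w=1+\eta\bar\eta.$$
The polynomials of degree at most $d$ on the sphere are the functions $P(\eta,\bar\eta)/w^d$, where $P$ has degree at most $d$ in each variable. We have $1-p_j^Ty=|\lambda_j(\eta)|^2/w$. Here $\lambda_j$ is a linear polynomial vanishing at the coordinate of $p_j$, or a nonzero constant if $p_j$ is the north pole $\eta=\infty$. Put
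$$\gamma=\lambda_1\lambda_2\lambda_3=a_3\eta^3+a_2\eta^2+a_1\eta+a_0,$$
$$g=a_3\eta^2+a_2\eta+a_1-a_0\bar\eta,\qquad f=|g|^2/w^3.$$
Since $\eta g=\gamma-a_0w$ and $\eta\bar\eta=w-1$, the polynomial $|g|^2+|\gamma|^2$ is divisible by $w$. So $f+\prod_j(1-p_j^Ty)$ has degree at most two on the sphere. This means that $f=c-Q$ with $\deg Q\le2$. Clearly $f\ge0$, and $f$ vanishes at the north pole.

*The coordinates.* We arrange that $a_3\ne0$ and that $g$ has a zero $\eta_0$ with
$$|a_2+2a_3\eta_0|<|a_0|.\tag{3}$$
If the $p_j$ are pairwise orthogonal, place the north pole in the direction $p_1+p_2+p_3$. Then $a_1=a_2=0$ and $a_0a_3\ne0$, so $\eta_0=0$ works.

Otherwise choose the numbering and signs so that $p_1^Tp_2>0$ and $p_1^Tp_3\ge0$, and first place the north pole at $p_1$. The coordinates of $p_2$ and $p_3$ have modulus greater than one and at least one, respectively, possibly infinite. Hence $a_3=0$ and $|a_2|<|a_0|$. Now $g$ is an invertible real-affine mapping of the plane, and its zero satisfies (3). This zero and inequality (3) persist under small rotations. Choose one that moves all $p_j$ off the north pole; then $a_3\ne0$.

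*The zeros.* Put $b=a_2+2a_3\eta_0$. For $r>0$, the equation $g(\eta_0+re^{i\theta})=0$ reads
$$a_3r=e^{-3i\theta}(a_0-be^{2i\theta}).$$
The right side never vanishes. Its argument has derivative
$$-1-2\operatorname{Re}\frac1{1-(b/a_0)e^{2i\theta}}<0$$
and changes by $-6\pi$ over one period. There are therefore exactly three solutions. Thus $g$ has four zeros and $f$ has five.

The four zeros of $g$ are affinely independent as points of the sphere. Otherwise they would lie on a line or a circle in the $\eta$-plane. No three are collinear, because $g$ restricts to a polynomial of degree exactly two on every line. Hence the real polynomials of degree at most two vanishing at the four points form a space of dimension two. This space is spanned by $\operatorname{Re}g$ and $\operatorname{Im}g$, which are harmonic, so it contains no equation of a circle.

*The independence.* It remains to show that $c$ does not agree with an affine function at the five zeros. The function $f(y)-f(-y)-2c(y)$ is linear, so it suffices to show this for $f(-y)$. The antipode of $\eta$ is $-1/\bar\eta$, and substitution gives
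$$f(-y)=\frac{|w(a_3\eta+a_1\bar\eta)-\bar\eta g|^2}{w^3}.$$
At the four zeros of $g$ this equals
$$\frac{|a_3\eta+a_1\bar\eta|^2}{w}=\frac{(|a_3|^2+|a_1|^2)|\eta|^2+2\operatorname{Re}\bigl(\bar a_1(a_0\bar\eta-a_2\eta-a_1)\bigr)}{w}.$$
The right side is an affine function on the sphere, and is therefore the unique affine interpolant at these four points. Its value at the north pole is $|a_3|^2+|a_1|^2$. The value of $f(-y)$ there is $|g(0)|^2=|a_1|^2$. These differ because $a_3\ne0$. **Q.E.D.**

We also use the classical theorem of Maschke, Pick and Berwald, in the form given by Nomizu and Pinkall [10]. Consider a connected $C^\infty$ hypersurface of dimension at least two with definite second fundamental form. At each point, write it as a graph over its tangent hyperplane. If the cubic Taylor term is always divisible by the quadratic one, then the hypersurface lies in a quadric.

**Theorem 6.2** *Let $n\ge5$ and $k\ge4$, and let $\mathsf D$ have a curved point. If $(K,\mathsf D)$ is gap-free, then each connected component of the set of curved points of a base of $K$ lies in a quadric.*

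**Proof.** By Proposition 2.3(iv) we may take $\mathsf D=\mathrm{SOC}(4)$. Suppose that the conclusion fails. Then near some curved point, in affine coordinates $(s,y)\in\Re\times\Re^{n-2}$, the base is given by
$$s\ge\|y\|^2+c(y)+O(\|y\|^4),$$
where the cubic form $c$ is not divisible by $\|y\|^2$. So $c$ is nonzero at some complex vector $y$ with $y^Ty=0$. Restrict to a three-dimensional real subspace containing the real and imaginary parts of that vector. By Proposition 2.3(iii) we may now assume that $n=5$.

Apply the scaling $(s,y)\mapsto(s/\epsilon^2,y/\epsilon)$. For small $\epsilon$, the part of the base with $|s|\le2$ and $\|y\|\le2$ is given by
$$s\ge h_\epsilon(y)=\|y\|^2+\epsilon c_\epsilon(y),$$
where $c_\epsilon\to c$ uniformly together with the first derivatives. By convexity, the section $s=1$ is bounded by the surface $\Sigma_\epsilon=\{h_\epsilon=1\}$, which tends to the unit sphere.

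We next circumscribe an ellipsoid with five contact points. Take $Q$ and $y_1,\dots,y_5$ from Lemma 6.1. No three $y_i$ are collinear, so there are products $Q_j$ of two affine functions with $Q_j(y_i)=\delta_{ij}$. Choose disjoint closed balls $N_i$ centered at the $y_i$, so small that $|Q_j-\delta_{ij}|\le1/10$ on $N_i$ and
$$\det\,[\,1,\ y_i',\ c(y_i')\,]_{i=1}^5\ne0\quad\text{for all }y_i'\in N_i.\tag{4}$$
Put $Q^t=Q+\sum_jt_jQ_j$. Choose $\delta>0$ such that, for all $t\in[-\delta,\delta]^5$, we have $c-Q^t>0$ on the part of the unit sphere outside the interiors of the $N_i$. For small $\epsilon$ the same holds for $c_\epsilon-Q^t$ on $\Sigma_\epsilon$. The functions
$$m_i(t)=\min_{\Sigma_\epsilon\cap N_i}(c_\epsilon-Q^t)$$
are continuous. As $\epsilon\downarrow0$, they satisfy $m_i\le-\delta+o(1)$ on the face $t_i=\delta$, and $m_i\ge\delta/2+o(1)$ on the face $t_i=-\delta$. By the Poincaré–Miranda theorem they have a common zero $t$ for each small $\epsilon$.

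On $\Sigma_\epsilon$ we have $1-\|y\|^2-\epsilon Q^t=\epsilon(c_\epsilon-Q^t)$. Hence the ellipsoid
$$E=\{y\mid\|y\|^2+\epsilon Q^t(y)\le1\}$$
contains the section $s=1$ and touches it at five points $y_i'\in N_i$.

Let $L\subseteq\Re^5$ be the span of this section. The identity of $L$ maps $K\cap L$ into the cone over $E$, which is isomorphic to $\mathrm{SOC}(4)$. By assumption it extends to a projection $\Pi$ onto $L$ that maps $K$ into this cone. Compose $\Pi$ with the supporting functionals of the cone over $E$ at the five contact points. We obtain five nonzero functionals supporting $K$ at those points. They all vanish on $\ker\Pi$, so they are linearly dependent.

Since the boundary is differentiable there, these functionals are, on the base, nonzero multiples of
$$(s-1)-\nabla h_\epsilon(y_i')^T(y-y_i').$$
Thus the five vectors $\bigl(1,\ \nabla h_\epsilon(y_i'),\ \nabla h_\epsilon(y_i')^Ty_i'\bigr)$ are dependent. On $\Sigma_\epsilon$, Euler's identity for $c$ gives
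$$\nabla h_\epsilon(y)=2y+o(1),\qquad\nabla h_\epsilon(y)^Ty=2+\epsilon\,(c(y)+o(1)).$$
Subtract twice the first coordinate from the last one and divide by $\epsilon$. The determinant in (4) then tends to zero as $\epsilon\downarrow0$. By compactness of the $N_i$, this is a contradiction. **Q.E.D.**

**Corollary 6.3** *Let $K$ and $\mathsf D$ be smooth, with $n\ge5$ and $k\ge4$. Then $(K,\mathsf D)$ is gap-free if and only if $K\cong\mathrm{SOC}(n)$. If instead $n=4$ and $k\ge3$, or $n\ge4$ and $k=3$, there is a smooth $K\not\cong\mathrm{SOC}(n)$ for which $(K,\mathrm{SOC}(k))$ is gap-free.*

**Proof.** Sufficiency is Proposition 2.3(ii). For necessity, take a component of the set of curved points of a base of $K$. It is open in the boundary and lies in a quadric. Having a curved piece, this quadric is projectively nonsingular, so its second fundamental form is nondegenerate everywhere. At a limit point of the component, the boundary and the quadric agree to second order by continuity. That point is therefore curved too. So the component is the whole boundary, and the base is an ellipsoid.

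The last assertion follows from Theorem 5.3 and Proposition 2.3(v). **Q.E.D.**

**Corollary 6.4** *Let $n\ge4$, $k\ge3$ and $\alpha\in(0,1)\setminus\{1/2\}$. Then $(P^n_\alpha,\mathrm{SOC}(k))$ is gap-free if and only if $n=4$ or $k=3$.*

**Proof.** Sufficiency follows from Theorem 5.1 and Proposition 2.3(v). In the chart $v=1$, the boundary of $P^n_\alpha$ contains the connected analytic hypersurface $\|x\|=u^\alpha$, $u>0$. All its points are curved. If a polynomial of degree at most two vanishes on an open piece, it vanishes on the whole hypersurface. The exponents $0,1,2,\alpha,1+\alpha,2\alpha$ are distinct, so the polynomial vanishes on every plane through the $u$-axis and is zero. Now Theorem 6.2 excludes the case $n\ge5$, $k\ge4$. **Q.E.D.**

## 7 Concluding remarks

For second order cone orderings we have determined all constraint cones over which every strictly feasible program has no gap. For bounded feasible sets we have settled the power cones in all dimensions, and the smooth cones for $n\ge5$ and $k\ge4$. We do not have a full list of gap-free cones in the bounded case. Smoothness cannot be dropped from Corollary 6.3, since by Theorem 4.1 the cone $\mathrm{SOC}(m)\times\Re_+$ and its admissible sections are gap-free for every second order cone ordering.

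Two questions suggest themselves. (1) For $n\ge5$ and $k\ge4$, is every cone $K$ with $(K,\mathrm{SOC}(k))$ gap-free a linear image of a section of some $\mathrm{SOC}(m)\times\Re_+$? (2) Is the four-dimensional power cone gap-free for the semidefinite ordering of matrices of every size?
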